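\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hvol}{\widehat{\operatorname{vol}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dtot}{d_{tot}}
\newcommand{\dmin}{d_{min}}
\newcommand{\rmin}{\rho_{min}}
\newcommand{\err}{p_{err}}
\newcommand{\bad}{\mathcal B}
\newcommand{\good}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill$\Box$}

\title{Preference Frame Models are recoverable\\ at the optimal exponential rate}
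\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Preference Frame Model (PFM) of Wan and Meil\u{a} prescribes how each node divides its expected degree among $K$ communities, and leaves the individual edge probabilities free. They proved that, given an eigengap, spectral clustering mislabels a fraction $O(1/\log n)$ of the nodes when the degrees are of order $\log n$ and all edge probabilities are $O(\log n/n)$. Under the same eigengap assumption, we give a polynomial time algorithm whose expected error is at most $\frac1n\sum_i\exp\{-(1-\eps)d_iI\}$. Here $d_i$ is the expected degree of node $i$ and $I$ is an explicit function of the preference frame. The edge probabilities may take any values in $[0,1]$, and the expected degrees need only exceed a constant that does not depend on $n$. We show that the exponent $I$ is minimax optimal, and that it determines the sharp threshold for exact recovery. We also show that the algorithm had to change: plain spectral clustering can fail to recover a PFM exactly even when the eigengap is constant and the degrees are polynomial in $n$.
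\end{abstract}

\section{Introduction}

The best possible error of community recovery is well understood for the Stochastic Block-Model (SBM) and its degree-corrected version (DC-SBM) \cite{AS,ZZ,GMZZ17,GMZZ18,Zhou26,LWY}. In these models the matrix of edge probabilities has rank at most $K$. Wan and Meil\u{a} \cite{WM} introduced the much larger class of Preference Frame Models (PFM), in which this matrix may have full rank. Their main theorem gives a mis-clustering rate $O(1/\log n)$ for graphs with logarithmic degrees and uniformly small edge probabilities, and they left sparser graphs open.

We determine the optimal error exponent for the PFM and attain it in polynomial time. The error is exponentially small in the degrees. We need no logarithmic lower bound on the degrees, no upper bound on them, and no bound on the edge probabilities. The matching lower bound already holds in the DC-SBM subclass. So, in the worst case, the additional freedom of the PFM costs nothing in the exponent.

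\section{The Preference Frame Model and its error exponent}
\label{sec:model}

We use the definitions of \cite{WM}. A {\em preference frame} is the transition matrix $R$ of an irreducible, reversible Markov chain on $[K]$, with $K\ge2$ and $\det R\ne0$. Its stationary distribution is $\rho$, and $\rmin=\min_k\rho_k$. Let $S\in[0,1]^{n\times n}$ be symmetric, and set
\[
d_i=\sum_jS_{ij},\qquad D=\diag(d_{1:n}),\qquad P=D^{-1}S,\qquad L=D^{-1/2}SD^{-1/2}.
\]
Let $C_1,\dots,C_K$ be a partition of $[n]$, with labels $z_i\in[K]$ and membership matrix $Z\in\{0,1\}^{n\times K}$. The matrix $S$ {\em admits the frame} $R$ if
\begin{equation}\label{eq:pfm}
\sum_{j\in C_m}P_{ij}=R_{z_im}\quad\text{for all }i,m,\qquad\text{that is,}\quad PZ=ZR.
\end{equation}
The PFM is then the random graph whose symmetric adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(S_{ij})$, $i\le j$. Taking $S_{ii}=0$ excludes loops. The {\em homogeneous} PFM (HPFM), a reparametrized DC-SBM, is the case where $S_{ij}$ is $d_id_j$ times a function of $(z_i,z_j)$.

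We write $\vol(W)=\sum_{i\in W}d_i$, $\dtot=\vol([n])$, $\dmin=\min_id_i$, and $A(U,W)=\sum_{i\in U,j\in W}A_{ij}$, and likewise $S(U,W)$. A hat marks a quantity computed from $A$ in place of $S$, as in $\hat d_i,\hat D,\hat P,\hat L,\hvol$. For isolated nodes we use the convention $0^{-1}=0$. The $i$th row of a matrix $X$ is $X_i$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Order the eigenvalues of $P$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. By \eqref{eq:pfm}, $K$ of them are the eigenvalues of $R$. The others are called {\em spurious}. We put
\[
\lambda=|\lambda_K|,\qquad\mu=|\lambda_{K+1}|,\qquad\sigma=\lambda-\mu .
\]

The error exponent depends on the frame alone. For $k\ne l$ define
\begin{equation}\label{eq:I}
\psi_{kl}(t)=\sum_{m:\,R_{km}R_{lm}>0}R_{km}^{1-t}R_{lm}^{t},\qquad
I_{kl}=1-\min_{0\le t\le1}\psi_{kl}(t),
\end{equation}
and let $I_k=\min_{l\ne k}I_{kl}$ and $I=\min_kI_k$. The number $I_{kl}$ is the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS} between two rows of $R$.

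The next proposition collects elementary facts. Its spectral part goes back to \cite{MS}.

\begin{proposition}\label{prop:basic}
Let $S$ admit the frame $R$. Then $\vol(C_k)=\rho_k\dtot$. The matrix $Y=D^{1/2}Z\diag(\vol(C_k))^{-1/2}$ has orthonormal columns, $B=\diag(\rho)^{1/2}R\diag(\rho)^{-1/2}$ is symmetric, and
\[
L=YBY^T+L_\perp,\qquad L_\perp Y=0 .
\]
If $\lambda_{1:K}$ are the eigenvalues of $R$, then $\|L_\perp\|=\mu$ and $\lambda^2\rmin/4\le I_{kl}\le1$.
\end{proposition}

\section{Clipped spectral clustering algorithm and main result}
\label{sec:main}

The algorithm analyzed in \cite{WM} applies optimal $K$-means to the rows of $\hat D^{-1/2}\hat Y$, where $\hat Y$ holds the $K$ eigenvectors of $\hat L$ with the largest absolute eigenvalues. We call it {\em plain spectral clustering}. Our algorithm differs in three ways. It caps the weight that the leading eigenspace can put on a single node. It then runs power iterations with a clipping nonlinearity. It ends with a likelihood step. The clipping function is
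\[
\phi(s)=\min\Big\{1,\max\Big\{0,\frac{s-\eta}{1-2\eta}\Big\}\Big\},
\]
and it is applied entrywise.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 1: Clipped Spectral Clustering}

{\bf Input:} adjacency matrix $A$, number of clusters $K$, parameter $\eta\in(0,1/2)$.

{\bf Output:} labels $\hat z_{1:n}$.
\begin{enumerate}
\item Maximize $\langle\hat L,H_+-H_-\rangle$, up to additive error $\eta^4$, over $H_+,H_-\succeq0$ such that $H=H_++H_-$ satisfies
\[
H\preceq\Id,\qquad\tr H\le K,\qquad H_{ii}\le\hat d_i/(\eta\,\hat d_{tot})\ \text{ for all }i.
\]
\item Cluster the rows of $\hat V=\hat D^{-1/2}H$, with weights $\hat d_i$, by a $10$-approximation to $K$-means. Call the clusters $\tilde C_{1:K}$ and their membership matrix $X^0$.
\item Set $\hat\rho_k=\hvol(\tilde C_k)/\hat d_{tot}$ and $\hat R_{kl}=A(\tilde C_k,\tilde C_l)/\hvol(\tilde C_k)$.
\item Iterate $X^{t+1}=\phi(\hat PX^t\hat R^{-1})$ for $\lceil\eta^{-1}\log n\rceil$ steps. Call the result $X$.
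\item Set $\hat z_i\in\arg\max_k\sum_m(AX)_{im}\log(\hat R_{km}+\eta)$.
\end{enumerate}
If some step is undefined, output arbitrary labels.
\end{minipage}}
\end{center}

Without the cap on $H_{ii}$, step 1 is the variational description of the projection $\hat Y\hat Y^T$. With the cap it is still a semidefinite program. Step 2 can be done in polynomial time \cite{ANSW}, by repeating row $i$ exactly $\hat d_i$ times. Hence the algorithm runs in time polynomial in $n$ and $1/\eta$.

The mis-clustering rate is
\[
\err=\frac1n\min_{\pi}\#\{i:\pi(\hat z_i)\ne z_i\},
\]
where $\pi$ ranges over the permutations of $[K]$.

\begin{theorem}[Exponential mis-clustering rate for the PFM]\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $C_\eps$, depending only on $\eps$, with the following property. Let $S\in[0,1]^{n\times n}$ admit the frame $R$. Assume:
\begin{assumption}\label{as:gap}
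$\lambda_{1:K}$ are the eigenvalues of $R$, and $\sigma>0$.
\end{assumption}
\begin{assumption}\label{as:eta}
$\eta\le(\sigma\rmin)^{C_\eps}$.
\end{assumption}
\begin{assumption}\label{as:deg}
$\dmin\ge\eta^{-21}$.
\end{assumption}
Then the output of Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\E\,\err\le\frac1n\sum_{i=1}^n\exp\{-(1-\eps)\,d_i\,I_{z_i}\}.
\end{equation}
In particular, $\PP(\err>0)\le\sum_i\exp\{-(1-\eps)d_iI_{z_i}\}$.
\end{theorem}

Assumption \ref{as:gap} is the eigengap assumption of \cite{WM}. It cannot simply be dropped. For a symmetric $2\times2$ frame $R$ and the all-ones matrix $J_m$, the matrix $S=R\otimes R\otimes J_m$ admits $R$ with two different partitions.

The other two assumptions can be met as soon as $\dmin\ge(\sigma\rmin)^{-21C_\eps}$. This condition does not involve $n$, so the theorem covers graphs with $O(n)$ edges. The bound is non-asymptotic, so $K$, $\sigma$ and $\rmin$ may vary with $n$. The frame may have zero entries and negative eigenvalues.

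For a direct comparison with \cite{WM}, fix $R$ and $\sigma$, suppose $\dmin\ge\log n$, and take $\eta=(\log n)^{-1/21}$. Then
\[
\E\,\err\le n^{-(1-o(1))I},
\]
in place of $O(1/\log n)$. The conditions $\max_{ij}nS_{ij}=O(\log n)$ and $\min_i\hat d_i\ge\log n$ of \cite{WM} are not needed. Neither is their separation condition $g_{row}>0$.

The exponent in \eqref{eq:main} cannot be improved.

\begin{theorem}[Minimax rate and exact recovery threshold]\label{thm:lower}
Fix a frame $R$, a number $\eps\in(0,1/2)$, and a number $\sigma_0>0$ not exceeding the smallest absolute eigenvalue of $R$. For each $n$ let $w_{1:n}$ be target degrees, with sum $w_{tot}$, such that $\min_iw_i\to\infty$ and $\max_iw_i^2=o(w_{tot})$. Let $\mathcal F_n$ be the class of PFMs with frame $R$ that satisfy Assumption \ref{as:gap} with $\sigma\ge\sigma_0$, and have $|d_i/w_i-1|\le\eps$ for all $i$. Then, for large $n$,
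\[
\frac1n\sum_ie^{-(1+\eps)w_iI}\ \le\ \inf_{\hat z}\sup_{\mathcal F_n}\E\,\err\ \le\ \frac1n\sum_ie^{-(1-2\eps)w_iI}.
\]
If $\sum_ie^{-(1+\eps)w_iI}\to\infty$, then $\sup_{\hat z}\inf_{\mathcal F_n}\PP(\err=0)\to0$. Both negative statements hold already for the HPFMs in $\mathcal F_n$.
\end{theorem}

Since $\eps$ is arbitrary, the minimax threshold for exact recovery at degrees close to $a\log n$ is $aI=1$. For the symmetric two-block SBM with probabilities $\alpha\log n/n$ and $\beta\log n/n$, this becomes the known threshold $(\sqrt\alpha-\sqrt\beta)^2=2$ of \cite{ABH,MNS}.

Finally, no exponential bound of the form \eqref{eq:main} holds for plain spectral clustering, with any positive constant in the exponent.

\begin{theorem}[Failure of plain spectral clustering]\label{thm:fail}
There is a sequence of loopless PFMs with $n\to\infty$, $K=2$ and $\rho=(\frac12,\frac12)$, which satisfy Assumption \ref{as:gap} with $\sigma\ge1/5$ and have all expected degrees equal to some $d\ge n^{1/80}$, and on which plain spectral clustering has $\PP(\err>0)\to1$.
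\end{theorem}

On these models plain spectral clustering has $\E\,\err\ge(1-o(1))d^{-80}$, while Algorithm 1 has $\E\,\err\le e^{-\Omega(d)}$.

\subsection{Proof outline and main ideas}

The usual proofs of exponential rates start from a clustering with few errors. They then use the bound $S_{ij}=O(d/n)$, or its degree-corrected form, to conclude that few neighbors of a given node are mislabeled. In a PFM this step is unavailable, because all potential neighbors of a node may lie in a tiny part of the graph. For the same reason $\hat L$ need not be close to $L$ in spectral norm. The proof of Theorem \ref{thm:main} avoids both statements, and has three steps.

First, the cap in step 1 lets us work with the norm $\|\cdot\|_{\infty\to1}$, in which $A$ concentrates for every $S$. This gives a clustering whose errors have small volume.

Second, by \eqref{eq:pfm} the matrix $Z$ is a fixed point of $X\mapsto PXR^{-1}$. On perturbations with small support, this map contracts by a factor close to $\mu/\lambda<1$. The function $\phi$ has Lipschitz constant close to $1$, so it preserves the contraction. It is also constant near $0$ and near $1$, so it erases small noise completely and keeps the support of the error small. Rounding to hard labels would lack the first property, and a linear iteration would lack the second.

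Third, we distinguish two kinds of exceptional nodes. Nodes with atypical edge counts are too frequent to be charged to the error. However, almost every node has few of them as neighbors, and $\phi$ erases their influence. The remaining exceptional nodes have expected volume at most $\sum_i(d_i+1)e^{-d_i}$, which is negligible. The contraction bounds their total effect by their volume.

\head{Convention.} In the proof of Theorem \ref{thm:main} and in Propositions \ref{prop:init}--\ref{prop:prob}, Assumptions \ref{as:gap}--\ref{as:deg} are in force. Let $\kappa=1/(\sigma\rmin)$. Then $\kappa\ge2$, $K\le\kappa$ and $1/\lambda\le\kappa$. We write $a\lesssim b$ if $a\le\kappa^Cb$ for an absolute constant $C$. The constant $C_\eps$ is chosen last. Thus $a\lesssim\eta^{j+1}$ implies $a\le\eta^j/2$, and $\eta$ is smaller than any required function of $\eps$.

\subsection{Exceptional nodes and the spurious eigenvalues of the sampled graph}

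Let $\mathcal E$ be the event
\[
\|A-S\|_{\infty\to1}:=\max_{x,y\in[-1,1]^n}x^T(A-S)y\ \le\ \eta^{10}\dtot .
\]

\begin{proposition}[Initial clustering]\label{prop:init}
On $\mathcal E$, after renaming the clusters, the set $M_0$ of nodes mislabeled in step 2 has $\vol(M_0)\lesssim\eta^4\dtot$. Moreover, $|\hat\rho_k-\rho_k|\lesssim\eta^4$ and $|\hat R_{kl}-R_{kl}|\lesssim\eta^4$ for all $k,l$.
\end{proposition}

Call a set $W$ {\em dense} if it induces a connected subgraph of $A$ and some $U\subseteq W$ satisfies
\[
A(U,W)>S(U,W)+\eta^2\vol(W).
\]
Put $\ell^{kl}_m=\log\frac{R_{lm}+\eta}{R_{km}+\eta}$. We use four sets of exceptional nodes:
\begin{align*}
\bad_0&=\Big\{i:\ \hat d_i>3d_i,\ \text{ or }\ \textstyle\sum_m(AZ)_{im}\ell_m^{z_il}\ge-\eta d_i\ \text{ for some }l\ne z_i\Big\},\\
\bad_1&=\{i:\ |(AZ)_{im}-d_iR_{z_im}|>\eta^3d_i\ \text{ for some }m\},\\
\bad_2&=\{i:\ A(\{i\},\bad_1)>\eta^3d_i\},\\
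\bad_3&=\text{the union of all dense sets}.
\end{align*}
Let $\bad=\bad_2\cup\bad_3$ and $\good=[n]\setminus(\bad_1\cup\bad)$. The set $\bad_0$ contains the nodes that would be hard to classify even if all other labels were known. Note that
\begin{equation}\label{eq:deg}
|\hat d_i/d_i-1|\le K\eta^3\le1/2\qquad\text{for }i\notin\bad_1 .
\end{equation}

The next result takes the place of Laplacian concentration. On small subsets of $\good$, the sampled graph nearly obeys the bound $\mu$ on the spurious eigenvalues.

\begin{proposition}[Spectral bound on small sets]\label{prop:local}
For every $T\subseteq\good$, the principal submatrix indexed by $T$ satisfies
\[
\|(D^{-1/2}AD^{-1/2})_{TT}\|\le\mu+\frac{\vol(T)}{\rmin\dtot}+3\eta .
\]
\end{proposition}

\begin{proposition}[Deterministic error bound]\label{prop:det}
On $\mathcal E$, we have $n\,\err\le|\bad_0|+2\vol(\bad)$.
\end{proposition}

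\begin{proposition}[Size of the exceptional sets]\label{prop:prob}
For every node $i$:
\begin{enumerate}
\item[(a)] $\PP(\mathcal E^c)\le e^{-n}$;
\item[(b)] $\PP(i\in\bad_0)\le K\exp\{-(1-\eps/2)d_iI_{z_i}\}$;
\item[(c)] $\PP(i\in\bad_2)\le e^{-d_i}$;
\item[(d)] $\E\vol(\bad_3)\le\sum_je^{-d_j}$.
\end{enumerate}
\end{proposition}

\section{Related work}

\head{Earlier results and ideas we use.} The model, the eigengap assumption and the question come from \cite{WM}. Step 1 combines the Fantope relaxation and its curvature bound \cite{VCLR} with the use of Grothendieck's inequality by Gu\'edon and Vershynin \cite{GV}. The analysis of step 2 is the counting argument of \cite{LR}. Following a rough clustering by a likelihood step is standard \cite{AS,GMZZ17}. Step 4 is related to the projected power method \cite{CC,WLZS}. Removing exceptional nodes and counting trees are techniques used by Alon and Kahale \cite{AK}. Passing from edge counts to eigenvalues through level sets is in the spirit of Bilu and Linial \cite{BL}. Our contribution is the iteration of step 4, and an analysis showing that the eigengap alone suffices for it to reach the sharp exponent.

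\subsection{Previous recovery results for related models}

For the SBM, the exact recovery threshold was found in \cite{ABH,MNS,AS}, and the minimax exponent in \cite{ZZ,GMZZ17}. Recent work attains optimal rates for general SBMs by variational EM \cite{LWY} and by a spectral likelihood-ratio method \cite{Zhou26}. The latter even matches the oracle risk up to a constant factor.

The closest predecessor of our rate is due to Gao, Ma, Zhang and Zhou \cite{GMZZ18}. They showed that the minimax risk of the assortative DC-SBM is an average of node-wise exponentials. Arts \cite{Arts} gives a sufficient condition for exact recovery by profile likelihood in the Poisson DC-SBM. All these results use the low-rank form of $S$. For the general PFM we know of no earlier exponential bound, and no earlier guarantee at bounded degrees.

\head{Other departures from low rank.} Zhou and Amini \cite{ZA} prove consistency when $S$ is close to a block matrix. Fei and Chen \cite{FC} obtain exponential rates for heterogeneous block models in which every within-cluster probability exceeds every between-cluster probability. A PFM need not have either property. Kapralov, Trevisan and Wrzos-Kaminska \cite{KTW} recover the coordinate cuts of subsampled hypercubes, in exponential time. Bhaskara et al.\ \cite{BJK} show that normalized spectral bisection can be inconsistent in a nonhomogeneous SBM. In Theorem \ref{thm:fail}, by comparison, the population eigenvectors are exactly piecewise constant and the eigengap is constant. The failure is caused by the sampling alone.

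\subsection{A comparison of the recovery conditions on one example}
\label{sec:example}

Let $\Gamma_0$ be the adjacency matrix of a simple $100$-regular graph on $N$ vertices, all of whose eigenvalues but one lie in $[-25,25]$. Such graphs exist for all large $N$, since the nontrivial eigenvalues of a random $100$-regular graph are at most $2\sqrt{99}+o(1)$ in absolute value with high probability \cite{Fr}. Let
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma_0\otimes\begin{pmatrix}J_3&\Id_3\\ \Id_3&J_3\end{pmatrix},\qquad Q=\Gamma/400,\qquad
\zeta=\one_N\otimes(1,1,1,-1,-1,-1)^T .
\end{equation}
Then $\Gamma$ is a simple $400$-regular graph on $6N$ vertices. The $6\times6$ factor has eigenvalues $4,2,1,1,-1,-1$. So $Q\one=\one$, $Q\zeta=\zeta/2$, and all other eigenvalues of $Q$ lie in $[-\frac14,\frac14]$.

Take $S=s\,\Gamma\otimes J_m$ with $s\in(0,1]$, let the sign of $\zeta$ define the clusters, and let $N\to\infty$. This is a PFM with $R_{11}=R_{22}=3/4$, $\sigma=1/4$, and all expected degrees equal to $d=400ms$.

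\head{Theorem \ref{thm:main}} gives $\E\,\err\le\exp\{-(1-\eps)(1-\sqrt3/2)d\}$ once $d$ exceeds a constant depending on $\eps$.

\head{Wan and Meil\u{a} \cite{WM}} need $\max_{ij}nS_{ij}/d$ to be bounded. Here it equals $6N/400$.

\head{Le, Levina and Vershynin \cite{LLV}} bound the deviation of a regularized adjacency matrix by a multiple of $(\max_{ij}nS_{ij})^{1/2}$. This exceeds $\|S\|=d$ when $N\gg d$.

\head{Oliveira \cite{Ol}} gives $\|\hat L-L\|=O(\sqrt{\log n/d})$ when $d\ge C\log n$. With the Davis--Kahan theorem this yields only $\err=O(\log n/d)$.

\head{The SBM and DC-SBM results} do not apply, since $S$ has rank at least $\|Q\|_F^2=6N/400$. Nor does \cite{FC}, since most within-cluster probabilities are zero.

\section{Conclusion}

Under its eigengap assumption, the PFM has the same minimax error exponent and exact recovery threshold as its homogeneous subclass, and both are attained in polynomial time.

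The result has some limits. We have not optimized the power $21$ or the constant $C_\eps$, so the degree requirement is far from the detection threshold. The parameter $\eta$ must be chosen in the range given by Assumptions \ref{as:eta} and \ref{as:deg}. Optimality is meant in the minimax sense, under the sparsity condition of Theorem \ref{thm:lower}. Special submodels, such as an SBM whose degrees reveal the labels, can have a larger exponent.

\section{Matrix results and the deterministic error bound}

\head{Proof of Proposition \ref{prop:basic}.}
By \eqref{eq:pfm}, $\vol(C_k)R_{kl}=S(C_k,C_l)$, which is symmetric in $k,l$. So the cluster volumes satisfy detailed balance for $R$, and they are proportional to $\rho$. This also shows that $B$ is symmetric. The columns of $Y$ are unit vectors with disjoint supports, and $PZ=ZR$ gives $LY=YB$. The decomposition of $L$ and the value of $\|L_\perp\|$ follow.

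Let $u$ be the difference of the $k$th and $l$th coordinate row vectors. Then
\[
\|R_k-R_l\|_1\ge\sqrt{\rmin}\,\|uR\diag(\rho)^{-1/2}\|=\sqrt{\rmin}\,\|u\diag(\rho)^{-1/2}B\|\ge\lambda\sqrt{2\rmin}.
\]
By the Cauchy--Schwarz inequality,
\[
I_{kl}\ge1-\psi_{kl}(\tfrac12)=\tfrac12\sum_m(\sqrt{R_{km}}-\sqrt{R_{lm}})^2\ge\tfrac18\|R_k-R_l\|_1^2 .
\]
The bound $I_{kl}\le1$ is clear. \qed

\head{Proof of Proposition \ref{prop:init}.}
Let $\beta=\eta^{10}$. On $\mathcal E$,
\begin{equation}\label{eq:l1deg}
\sum_i\big(\hat d_i^{1/2}-d_i^{1/2}\big)^2\le\sum_i|\hat d_i-d_i|\le\beta\dtot .
\end{equation}

{\em The objective is close to its population version.} Suppose $F\succeq0$ and $F_{ii}\le\hat d_i/(\eta\hat d_{tot})$ for all $i$. Write $F=\hat D^{1/2}UU^T\hat D^{1/2}$ with $\|U_i\|^2\le1/(\eta\hat d_{tot})\le2/(\eta\dtot)$. Grothendieck's inequality (see \cite{GV}) states that $|\sum_{ij}M_{ij}\langle u_i,v_j\rangle|\le2\|M\|_{\infty\to1}$ for every real matrix $M$ and all vectors $u_i,v_j$ of length at most one. Hence
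\[
|\langle\hat L,F\rangle-\langle L,D^{1/2}UU^TD^{1/2}\rangle|=|\langle A-S,UU^T\rangle|\le4\beta/\eta .
\]
By \eqref{eq:l1deg}, $\|(D^{1/2}-\hat D^{1/2})U\|_F^2\le2\beta/\eta$. Both $\|D^{1/2}U\|_F^2$ and $\|\hat D^{1/2}U\|_F^2$ are at most $2/\eta$, and $\|L\|=1$. Therefore
\begin{equation}\label{eq:obj}
|\langle\hat L-L,F\rangle|\le4\beta/\eta+4\sqrt\beta/\eta\le8\eta^4 .
\end{equation}

{\em A feasible point.} Let $\tilde Y=\hat D^{1/2}Z\diag(\hvol(C_k))^{-1/2}$. Its columns are orthonormal. By \eqref{eq:l1deg}, $\hvol(C_k)\ge\eta\hat d_{tot}$ and $\|\tilde Y-Y\|_F^2\le4\beta/\rmin$. Let $\Pi_\pm$ be the projections on the positive and negative eigenspaces of $B$. The pair $\tilde Y\Pi_\pm\tilde Y^T$ is feasible in step 1. Writing $|B|=(B^2)^{1/2}$, we have
\[
\langle L,\tilde Y(\Pi_+-\Pi_-)\tilde Y^T\rangle\ge\tr|B|-2\sqrt K\,\|\tilde Y-Y\|_F .
\]
By \eqref{eq:obj}, the pair computed in step 1 thus satisfies $\tr|B|-\langle L,H_+-H_-\rangle\lesssim\eta^4$.

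{\em Curvature.} Let $H'=Y^THY$, so $0\preceq H'\preceq\Id$. Since $\pm L\preceq|L|\preceq Y|B|Y^T+\mu(\Id-YY^T)$,
\begin{align*}
\langle L,H_+-H_-\rangle&\le\langle|B|,H'\rangle+\mu(K-\tr H')\\
&=\tr|B|-\langle|B|-\mu\Id,\Id-H'\rangle\ \le\ \tr|B|-\sigma(K-\tr H').
\end{align*}
Also $\|H\|_F^2\le\tr H\le K$, so $\|H-YY^T\|_F^2\le2(K-\tr H')\lesssim\eta^4$. It follows that $\|H-\tilde Y\tilde Y^T\|_F^2\lesssim\eta^4$.

{\em Rounding.} Let $c_k$ be the $k$th column of $\tilde Y$, transposed and divided by $\hvol(C_k)^{1/2}$. Then
\[
\sum_i\hat d_i\|\hat V_i-c_{z_i}\|^2=\|H-\tilde Y\tilde Y^T\|_F^2\lesssim\eta^4,\qquad\|c_k-c_l\|^2\ge2/\hat d_{tot}\quad(k\ne l).
\]
Let $\tilde c(i)$ be the center to which step 2 assigns $i$. The approximation guarantee and the triangle inequality give $\sum_i\hat d_i\|\tilde c(i)-c_{z_i}\|^2\lesssim\eta^4$. Let $r=(2\hat d_{tot})^{-1/2}$. The set $M'=\{i:\|\tilde c(i)-c_{z_i}\|\ge r\}$ has $\hvol(M')\lesssim\eta^4\dtot$, so it contains no whole cluster. Hence each of the $K$ disjoint open balls of radius $r$ around the $c_k$ contains a computed center, and therefore exactly one. Name the centers accordingly. Then $M_0\subseteq M'$, and $\vol(M_0)\lesssim\eta^4\dtot$ by \eqref{eq:l1deg}.

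Finally, $|A(\tilde C_k,\tilde C_l)-\dtot\rho_kR_{kl}|\le2\hvol(M_0)+\beta\dtot\lesssim\eta^4\dtot$. Summing over $l$ and taking ratios gives the bounds on $\hat\rho$ and $\hat R$. \qed

\medskip
From now on $\|x\|_D^2=\sum_id_ix_i^2$ for $x\in\mathbb R^n$.

\head{Proof of Proposition \ref{prop:local}.}
Let $U\subseteq W\subseteq\good$, and let $W^1,W^2,\dots$ be the connected components of the subgraph induced by $W$. None of them is dense. Since $S\ge0$,
\begin{equation}\label{eq:disc}
A(U,W)=\sum_aA(U\cap W^a,W^a)\le S(U,W)+\eta^2\vol(W).
\end{equation}
By \eqref{eq:deg}, we also have $A(U,W)\le2\vol(U)$.

The matrix in the statement is symmetric and nonnegative. So it suffices to bound $x^TAx/\|x\|_D^2$ for $x\ge0$ supported on $T$. Let $W_s=\{i:x_i>s\}$. Then $\int_0^\infty2s\vol(W_s)\,ds=\|x\|_D^2$, and
\[
x^T(A-S)x=2\iint_{0<r<s}\big[A(W_s,W_r)-S(W_s,W_r)\big]\,dr\,ds .
\]
Where $r\le\eta s$, bound the integrand by $2\vol(W_s)$. This region contributes at most $2\eta\|x\|_D^2$. Where $s<r/\eta$, bound it by $\eta^2\vol(W_r)$, using \eqref{eq:disc}. This region contributes at most $\eta\|x\|_D^2$.

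It remains to bound $x^TSx$. By Proposition \ref{prop:basic} and the Cauchy--Schwarz inequality,
\[
x^TSx\le\mu\|x\|_D^2+\sum_k\frac{\big(\sum_{i\in C_k\cap T}d_ix_i\big)^2}{\vol(C_k)}\le\Big(\mu+\frac{\vol(T)}{\rmin\dtot}\Big)\|x\|_D^2 .
\]
Adding the three bounds proves the claim. \qed

\head{Proof of Proposition \ref{prop:det}.}
If $\vol(\bad)>\eta^4\dtot$, then $\vol(\bad)\ge n$ and there is nothing to prove. So assume $\vol(\bad)\le\eta^4\dtot$. Name the clusters as in Proposition \ref{prop:init}.

{\em Norms.} For a row vector $u\in\mathbb R^K$ let $|u|=\|u\diag(\hat\rho)^{-1/2}\|$. Then $\|u\|_\infty\le\|u\|_1\le|u|\lesssim\|u\|_\infty$. The matrix $\hat B=\diag(\hat\rho)^{1/2}\hat R\diag(\hat\rho)^{-1/2}$ satisfies $\|\hat B-B\|\lesssim\eta^4$. Hence $\hat R$ is invertible, and
\begin{equation}\label{eq:lip}
|u\hat R^{-1}|\le\frac{|u|}{\lambda-\eta},\qquad|\phi(u)-\phi(v)|\le\frac{|u-v|}{1-2\eta}.
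\end{equation}
If $x\in\mathbb R^n$ vanishes on $\bad_1$, then the Cauchy--Schwarz inequality and \eqref{eq:deg} give
\begin{equation}\label{eq:schur}
\sum_{i:\,\hat d_i\le3d_i}\frac{(Ax)_i^2}{d_i}\le3\sum_{i,j}A_{ij}x_j^2\le6\|x\|_D^2 .
\end{equation}
Let $e^t_i=|X^t_i-Z_i|$. All entries of $X^t$ lie in $[0,1]$, so $e^t_i\le\sqrt{2K/\rmin}$. Let $f^t$ and $g^t$ be the restrictions of $e^t$ to $\good$ and to $\bad\setminus\bad_1$, extended by zero. Then
\[
\|g^t\|_D\le b:=\sqrt{2K\vol(\bad)/\rmin},\qquad b^2\lesssim\eta^4\dtot,\qquad\|f^0\|_D^2\lesssim\eta^4\dtot .
\]

{\em One iteration.} For $i\in\good$ write $(\hat PX^t\hat R^{-1})_i=Z_i+u_i+v_i$, where
\[
u_i=\Big[(\hat PZ)_i-Z_i\hat R+\sum_{j\in\bad_1}\hat P_{ij}(X^t_j-Z_j)\Big]\hat R^{-1},\qquad
v_i=\sum_{j\notin\bad_1}\hat P_{ij}(X^t_j-Z_j)\hat R^{-1}.
\]
Since $i\notin\bad_1$, we have $|(\hat PZ)_i-Z_i\hat R|\lesssim\eta^3$. Since also $i\notin\bad_2$, we have $\sum_{j\in\bad_1}\hat P_{ij}\le2\eta^3$. Hence $|u_i|\lesssim\eta^3$. So $\|u_i\|_\infty\le\eta/2$, and $\phi(Z_i+u_i)=Z_i$.

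Let $\theta=(\lambda-\sigma/4)^{-1}$ and $h^t=\theta D^{-1}A(f^t+g^t)$. We have $(\lambda-\eta)(1-2\eta)(1-K\eta^3)\ge1/\theta$. So \eqref{eq:deg} and \eqref{eq:lip} give $|v_i|\le(1-2\eta)h^t_i$. Therefore, for $i\in\good$,
\begin{equation}\label{eq:step}
f^{t+1}_i\le h^t_i,\qquad\text{and}\qquad f_i^{t+1}=0\ \text{ whenever }h^t_i\le\eta/2 .
\end{equation}

{\em Contraction.} We claim that for all $t$,
\begin{equation}\label{eq:ind}
\vol(\supp f^t)\le\eta\dtot,\qquad\|f^t\|_D\le(1-\sigma/2)^t\|f^0\|_D+6\theta b/\sigma .
\end{equation}
This holds for $t=0$ by Proposition \ref{prop:init}. Suppose it holds for $t$. By \eqref{eq:step} and \eqref{eq:schur},
\[
\vol(\supp f^{t+1})\le\frac4{\eta^2}\sum_{i\in\good}d_i(h^t_i)^2\le\frac{24\theta^2}{\eta^2}\big(\|f^0\|_D+6\theta b/\sigma+b\big)^2\lesssim\eta^2\dtot .
\]
The implied constant does not depend on $t$, so the first claim holds for $t+1$.

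Apply Proposition \ref{prop:local} to $T=\supp f^t\cup\supp f^{t+1}$. The resulting bound is at most $\mu+2\eta/\rmin+3\eta\le\mu+\sigma/4$. Use it for the contribution of $f^t$ to $h^t$, and use \eqref{eq:schur} for the contribution of $g^t$. This gives
\[
\|f^{t+1}\|_D\le\frac{\mu+\sigma/4}{\lambda-\sigma/4}\,\|f^t\|_D+3\theta b\le(1-\sigma/2)\|f^t\|_D+3\theta b ,
\]
which proves \eqref{eq:ind}.

At the last iteration, $(1-\sigma/2)^t\le1/n$ and $\|f^0\|_D^2\le\dtot\le n^2$. So the final vector $x=f^t+g^t$ satisfies $\|x\|_D^2\lesssim1+\vol(\bad)$.

{\em The likelihood step.} Let $M_1=\{i:\hat d_i\le3d_i,\ (Ax)_i>\eta^3d_i\}$. By \eqref{eq:schur},
\[
|M_1|\le\frac{6\|x\|_D^2}{\eta^6\dmin}\le\frac{1+\vol(\bad)}2 .
\]
The number $|M_1|$ is an integer, and $\vol(\bad)$ is either $0$ or at least $1$. Thus $|M_1|\le\vol(\bad)$.

Now let $i\notin\bad_0\cup\bad_2\cup M_1$, let $k=z_i$, and let $l\ne k$. Then
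\[
\|(AX-AZ)_i\|_1\le KA(\{i\},\bad_1)+(Ax)_i\le(K+1)\eta^3d_i .
\]
Define $\hat\ell^{kl}$ like $\ell^{kl}$, with $\hat R$ in place of $R$. We have $\|\hat\ell^{kl}\|_\infty\le1/\eta$ and $\|\hat\ell^{kl}-\ell^{kl}\|_\infty\lesssim\eta^3$. Since $\hat d_i\le3d_i$,
\[
\Big|\sum_m(AX)_{im}\hat\ell^{kl}_m-\sum_m(AZ)_{im}\ell^{kl}_m\Big|\lesssim\eta^2d_i .
\]
The second sum is less than $-\eta d_i$, so the first is negative. Thus step 5 strictly prefers $k$ to $l$, and $\hat z_i=z_i$. The number of errors is at most $|\bad_0|+|\bad_2|+|M_1|\le|\bad_0|+2\vol(\bad)$. \qed

\section{Concentration results and the proof of Theorem \ref{thm:main}}

For a fixed set $W$, fixed $c_{ij}\in[-1,1]$ and $\delta\in(0,1]$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\Big\{\sum_{i\in W}\sum_jc_{ij}(A_{ij}-S_{ij})>\delta\vol(W)\Big\}\le e^{-\delta^2\vol(W)/10}.
\end{equation}
Indeed, after the terms $(i,j)$ and $(j,i)$ are merged, the summands are independent and bounded by $2$. Their total variance is at most $4\vol(W)$.

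\head{Proof of Proposition \ref{prop:prob}.}
(a) The maximum in the definition of $\mathcal E$ is attained at sign vectors. By \eqref{eq:bern},
\[
\PP(\mathcal E^c)\le4^ne^{-\eta^{20}\dtot/10}\le4^ne^{-n/(10\eta)}\le e^{-n}.
\]

(b) The Chernoff bound gives $\PP(\hat d_i>3d_i)\le e^{-(3\log3-2)d_i}\le e^{-d_i}$. Let $k=z_i$ and $l\ne k$. Let $t^*$ minimize $\psi_{kl}$ on $[0,1]$, and put $t=(1-\eps/4)t^*+\eps/8\in[\eps/8,1)$. Since $\psi_{kl}$ is convex and $\psi_{kl}(1/2)\le1$, we have $1-\psi_{kl}(t)\ge(1-\eps/4)I_{kl}$. Also
\[
\sum_mR_{km}e^{t\ell^{kl}_m}\le\sum_mR_{km}^{1-t}(R_{lm}^t+\eta^t)\le\psi_{kl}(t)+K\eta^{\eps/8}.
\]
Markov's inequality, the bound $1+s\le e^s$, and \eqref{eq:pfm} now give
\begin{align*}
\PP\Big\{\sum_m(AZ)_{im}\ell_m^{kl}\ge-\eta d_i\Big\}
&\le\exp\Big\{t\eta d_i+d_i\sum_mR_{km}(e^{t\ell_m^{kl}}-1)\Big\}\\
&\le\exp\big\{-d_i\big[(1-\eps/4)I_{kl}-(K+1)\eta^{\eps/8}\big]\big\}.
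\end{align*}
By Proposition \ref{prop:basic}, $1/I_{kl}\lesssim1$. So $(K+1)\eta^{\eps/8}\le\eps I_{kl}/4$ when $C_\eps$ is large. A union bound over $l$, together with $I_k\le1$, proves (b).

(c) For $j\ne i$, let $E_j$ be the event that
\[
\Big|\sum_{u\in C_m\setminus\{i\}}(A_{ju}-S_{ju})\Big|>\eta^3d_j/2\quad\text{for some }m .
\]
If $j\in\bad_1$, then $E_j$ occurs. By \eqref{eq:bern}, $\PP(E_j)\le2Ke^{-\eta^{-15}/40}\le q^2$, where $q=e^{-\eta^{-4}}$. The family $(E_j)$ is independent of row $i$ of $A$, and each edge variable enters at most two of these events.

We use Finner's inequality \cite{Fi}: if $F_1,\dots,F_r$ are nonnegative functions of independent variables, and each variable enters at most two of them, then $\E\prod_jF_j\le\prod_j(\E F_j^2)^{1/2}$. It gives $\PP(\bigcap_{j\in T}E_j)\le q^{|T|}$ for every fixed set $T\not\ni i$.

If $i\in\bad_2$, then $i$ has at least $r=\lceil\eta^3d_i/2\rceil$ neighbors $j\ne i$ for which $E_j$ occurs. Hence
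\[
\PP(i\in\bad_2)\le\sum_{|T|=r}q^r\prod_{j\in T}S_{ij}\le\frac{(qd_i)^r}{r!}\le(2e\eta^{-3}q)^r\le e^{-2\eta^{-3}r}\le e^{-d_i}.
\]

(d) Let $a=\eta^4/160$. A dense set satisfies $|W|^2>\eta^2\vol(W)\ge\eta^2\dmin|W|$. So we need only consider sets with $|W|\ge\eta^2\dmin$.

Fix such a set $W$ and a tree $\tau$ with vertex set $W$. Let $S_\tau$ be the product of $S_{ij}$ over the edges of $\tau$. These edges contribute at most $2|W|\le\eta^2\vol(W)/2$ to $A(U,W)-S(U,W)$. The other terms are independent of them. By \eqref{eq:bern} and a union bound over $U$,
\[
\PP(\tau\text{ is a subgraph of }A,\ W\text{ is dense})\le S_\tau\,2^{|W|}e^{-4a\vol(W)} .
\]
Let $i$ be a node of smallest expected degree in $W$. Assumption \ref{as:deg} gives
\[
\vol(W)2^{|W|}\le e^{a\vol(W)},\qquad e^{-a\vol(W)}\le a^{|W|},\qquad a\vol(W)\ge a\eta^2\dmin d_i\ge d_i .
\]
Every dense set has a spanning tree in $A$. Therefore
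\[
\E\vol(\bad_3)\le\sum_ie^{-d_i}\,\Phi_i,\qquad\Phi_i=\sum_{\text{trees }\tau\ni i}S_\tau\prod_{j\in\tau}ae^{-ad_j},
\]
where the last product is over the vertices of $\tau$.

Let $\Phi_i^{(h)}$ be the part of $\Phi_i$ coming from trees of height at most $h$ when rooted at $i$. Then $\Phi_i^{(0)}\le a$. If $\Phi_j^{(h)}\le a$ for all $j$, then splitting a tree at its root gives
\[
\Phi_i^{(h+1)}\le ae^{-ad_i}\prod_{j\ne i}\big(1+S_{ij}\Phi_j^{(h)}\big)\le ae^{-ad_i}e^{ad_i}=a .
\]
So $\Phi_i\le a\le1$, which proves (d). \qed

\head{Proof of Theorem \ref{thm:main}.}
Since $d_i\le n$, we have $n\PP(\mathcal E^c)\le\sum_ie^{-d_i}$. By Propositions \ref{prop:det} and \ref{prop:prob}, and since $I_k\le1$,
\[
n\,\E\,\err\le n\PP(\mathcal E^c)+\E|\bad_0|+2\E\vol(\bad)\le\sum_i(K+2d_i+3)\,e^{-(1-\eps/2)d_iI_{z_i}} .
\]
For large $C_\eps$ we have $\eps I/2\ge\eta$. Also $e^{\eta d_i}\ge\eta^2d_i^2/2\ge K+2d_i+3$. This gives \eqref{eq:main}. The last statement follows because $n\,\err$ is an integer. \qed

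\section{Lower bounds: the proofs of Theorems \ref{thm:lower} and \ref{thm:fail}}

\head{Proof of Theorem \ref{thm:lower}.}
The upper bound is Theorem \ref{thm:main} with a fixed small $\eta$. For the lower bound we reduce to testing single nodes, as in \cite{ZZ,GMZZ18}. Fix a small $\delta>0$. The constant $C$ and the constants in $O(\cdot)$ depend only on $R$, and $n$ is large given $\delta$.

{\em The prior.} Let $F$ consist of the $\lfloor\delta n\rfloor$ nodes with the smallest $w_i$. Its total weight is at most $\delta w_{tot}$. Fix labels outside $F$ so that each class $m$ receives at least $\rho_mn/2$ nodes, of total weight $(\rho_m+O(\delta))w_{tot}$. Such labels exist, because independent labels drawn from $\rho$ have these properties with high probability, by Chebyshev's inequality.

Choose $k\ne l$ with $I_{kl}=I$, and draw the labels in $F$ independently and uniformly from $\{k,l\}$. Given the labeling $z$, let $w(C_m)$ be the total weight of class $m$, and set
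\[
d_i=w_i\,\frac{\rho_{z_i}w_{tot}}{w(C_{z_i})},\qquad S_{ij}=\frac{d_id_jR_{z_iz_j}}{\rho_{z_j}w_{tot}} .
\]
This matrix is symmetric, has row sums $d_i=(1+O(\delta))w_i$, satisfies \eqref{eq:pfm}, and has rank $K$. Its largest entry $s_{max}$ is $o(1)$. So it defines an HPFM in $\mathcal F_n$ when $\delta$ is small. Call its law $\PP_z$.

Given any estimator, permute its labels to agree best with the fixed labels outside $F$, and call the result $\tilde z$. Then
\begin{equation}\label{eq:align}
\#\{i\in F:\tilde z_i\ne z_i\}\le n\,\err .
\end{equation}
This is trivial if $n\,\err\ge|F|$. Otherwise the permutation attaining $\err$ makes fewer than $\delta n$ errors outside $F$. Every other permutation makes at least $\rmin n/2-\delta n>\delta n$ errors there. So $\tilde z$ uses the permutation attaining $\err$.

{\em A confusing event.} Write $p=R_k$, $q=R_l$ and $\psi=\psi_{kl}$, and let $t$ minimize $\psi$ on $[0,1]$. After exchanging $k$ and $l$ if necessary, $t<1$. Then $\psi'(t)\ge0$ and $t\psi'(t)=0$. Put $a_m=p_m^{1-t}q_m^t$ if $p_mq_m>0$, and $a_m=0$ otherwise. Then $\sum_ma_m\le1$ and
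\begin{equation}\label{eq:tilt}
\sum_{m:\,a_m>0}a_m\log\frac{q_m}{p_m}=\psi'(t)\ge0,\qquad
\sum_m(p_m-a_m)+\sum_{m:\,a_m>0}a_m\log\frac{a_m}{p_m}=I .
\end{equation}
Fix $z$ and a node $i\in F$ with $z_i=k$. Let $E_i$ be the event that $A_{ij}=0$ for all $j\in F$, and that $i$ has exactly $\lfloor a_mw_i\rfloor$ neighbors in $C_m\setminus F$ for each $m$.

Consider independent Bernoulli variables whose parameters are at most $s_{max}=o(1)$ and sum to $\Lambda\ge rs_{max}$. They have exactly $r$ successes with probability at least $e^{-(1+o(1))\Lambda}(\Lambda-rs_{max})^r/r!$. For the edges from $i$ to $C_m\setminus F$ we have $\Lambda=(1+O(\delta))p_mw_i$. For the edges to $F$ we have $\Lambda=O(\delta)w_i$. Stirling's formula and \eqref{eq:tilt} give
\begin{equation}\label{eq:PE}
\PP_z(E_i)\ge e^{-(I+C\delta)w_i}.
\end{equation}

{\em The likelihood ratio.} Let $z'$ be $z$ with $z_i$ changed to $l$, and let $S',d'$ be its parameters. Factor $\mathcal L_i=\PP_{z'}(A)/\PP_z(A)$ as $\mathcal L_i^{row}\mathcal L_i^{rest}$, where the first factor involves row $i$ only.

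On $E_i$, each edge from $i$ to $C_m$ contributes a factor $(1+O(\delta))q_m/p_m$ to $\mathcal L_i^{row}$. The non-edges contribute at least $\exp\{d_i-w_is_{max}-(1+o(1))d_i'\}=e^{-O(\delta)w_i}$. By \eqref{eq:tilt}, after increasing $C$ if necessary,
\[
\mathcal L_i^{row}\ge u_i:=e^{-C\delta w_i}\qquad\text{on }E_i .
\]
For a pair $e$ not containing $i$, we have $S'_e=(1+O(w_i/w_{tot}))S_e$. So $\E_z\mathcal L_i^{rest}=1$ and
\[
\E_z(\mathcal L_i^{rest})^2=\prod_{e\not\ni i,\ S_e>0}\Big(1+\frac{(S'_e-S_e)^2}{S_e(1-S_e)}\Big)\le e^{O(w_i^2/w_{tot})}=1+o(1).
\]
Thus $\PP_z(\mathcal L_i^{rest}<1/2)=o(1)$, uniformly in $i$ and $z$. Moreover, $\mathcal L_i^{rest}$ is independent of $E_i$.

{\em The risk.} Take $\delta$ so small that $2C\delta\le\eps I/2$. Given all other labels, any guess of $z_i$ is wrong with probability at least
\[
\tfrac12\E_z\min(1,\mathcal L_i)\ge\tfrac18u_i\PP_z(E_i)\ge\tfrac18e^{-(1+\eps/2)w_iI}.
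\]
The set $F$ holds the smallest weights. So, by \eqref{eq:align}, the Bayes risk is at least $\frac{\delta}{16n}\sum_{i=1}^ne^{-(1+\eps/2)w_iI}$. Since $\min_iw_i\to\infty$, this proves the lower bound on the risk.

{\em Exact recovery.} Suppose $\sum_ie^{-(1+\eps)w_iI}\to\infty$. Let
\[
T=\sum_{i\in F:\,z_i=k}u_i\one_{E_i},\qquad\bar T=\E_zT .
\]
By \eqref{eq:PE}, $\bar T\ge\sum_{i\in F}\one\{z_i=k\}e^{-(1+\eps)w_iI}$. This is a sum of independent terms in $[0,1]$ whose mean diverges. So $\bar T\to\infty$ in probability under the prior.

For $i\ne j$ we have $\PP_z(E_i\cap E_j)=\PP_z(E_i)\PP_z(E_j)/(1-S_{ij})$. Hence $\mathrm{Var}_z(T)\le\bar T+o(\bar T^2)$, and $T/\bar T\to1$ in probability. The terms of $T$ with $\mathcal L_i^{rest}<1/2$ have total mean $o(\bar T)$. Therefore $\sum_{i\in F:\,z_i=k}\mathcal L_i\to\infty$ in probability.

The posterior probability of the true labeling is at most the reciprocal of this sum. So, for any fixed $c>0$, it exceeds $c$ with probability $o(1)$. On the other hand, the probability that $\tilde z=z$ while $\tilde z$ has posterior probability at most $c$ is at most $c$. Hence $\PP(\tilde z=z)\to0$, uniformly over estimators. Since $\err=0$ implies $\tilde z=z$, the proof is complete. \qed

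\head{Proof of Theorem \ref{thm:fail}.}
Sampling produces a small second-order bias in the eigenvector equation. The eigengap controls its effect in Euclidean norm, but not at single nodes. We place the randomness so that the bias accumulates in one place.

{\em A large row of the resolvent.} Let $h\to\infty$ through the integers, and take $\Gamma,Q,\zeta$ from \eqref{eq:Gamma} with $N=400^{2h}$. Let $\Pi_1,\Pi_\zeta$ be the projections on $\one$ and $\zeta$. Let $G$ be the inverse of $\frac12\Id-Q$ on $\zeta^\perp$, with $G\zeta=0$. Then $\|G\|\le4$ and
\[
G=-2\Pi_1+\sum_{t\ge0}2^{t+1}\big(Q^t-\Pi_1-2^{-t}\Pi_\zeta\big).
\]
The $t$th bracket has norm at most $4^{-t}$. The entries of the projections are $O(1/N)$, and those of $Q^t$ are nonnegative. Splitting the sum at $t=\lceil\log_2\sqrt N\rceil\ge h$ gives
\[
G_{uv}\ge2^{h+1}(Q^h)_{uv}-O(N^{-1/2}).
\]

Fix a vertex $o$ with $\zeta_o=-1$. Let $g$ be column $o$ of $G$, and let $W_0=\{v:\zeta_v=1,\ (Q^h)_{ov}>0\}$. On $W_0$ we have $(Q^h)_{ov}\ge400^{-h}=N^{-1/2}$. So $|W_0|\le\sqrt N$, and for large $h$ we have $2^h(Q^h)_{ov}\le g_v\le4$ on $W_0$. From $Q^h\zeta=2^{-h}\zeta$ we get $\sum_{v\in W_0}(Q^h)_{ov}=(1-2^{-h})/2\ge1/4$. The values of $g$ on $W_0$ lie in $O(h)$ dyadic intervals. Hence there are $W\subseteq W_0$ and $s\in(0,4]$ with
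\begin{equation}\label{eq:W}
s\le g_v\le2s\ \text{ on }W,\qquad s|W|=\Omega(2^h/h),\qquad|W|\le\sqrt N .
\end{equation}

{\em The model.} Let $m=2\lceil2^{h/4}\rceil$ and $\Delta=400m$. By \eqref{eq:W}, $s|W|/m^2\to\infty$ and $|W|/m\to\infty$. Replace each vertex of $\Gamma$ by a {\em cell} of $m$ nodes, and each edge by a complete bipartite graph with edge probability $1$. Inside a cell $v\notin W$, add a perfect matching with edge probability $1$. Inside a cell $v\in W$, add an $m$-cycle with edge probability $1/2$. The sign of $\zeta$ defines the clusters.

All expected degrees equal $d=\Delta+1$. Since $n=6Nm$, we have $d\ge n^{1/80}$ for large $h$. Condition \eqref{eq:pfm} holds with $R_{12}=R_{21}=\Delta/(4d)$. On vectors that are constant on cells, the eigenvalues of $P$ are $(\Delta q+1)/d$, where $q$ runs over the eigenvalues of $Q$. The remaining eigenvalues are at most $1/d$ in absolute value. So Assumption \ref{as:gap} holds with $\sigma=\Delta/(4d)\ge1/5$.

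For every outcome, $\|A-S\|\le1$ and $|\hat d_i-d|\le1$. Hence $\|\hat L-L\|=O(1/m)$. The first column used by plain spectral clustering is therefore constant. The second is a vector $x\ne0$ with
\[
Ax=\hat\lambda\hat Dx,\qquad\hat\lambda=\tfrac12+O(1/m).
\]

{\em Reduction to cell averages.} Let $x^v$ be the restriction of $x$ to cell $v$, and let $\bar x_v$ be its average. Let $A^v$ be the adjacency matrix inside the cell, and let $k^v=A^v\one$. Put
\[
\nu=\hat\lambda+(\hat\lambda-1)/\Delta,\qquad E^v=\hat\lambda(\diag(k^v)-\Id)-(A^v-\Id).
\]
The eigenvector equation on cell $v$ reads
\begin{equation}\label{eq:cell}
(\nu\Id+E^v/\Delta)\,x^v=(Q\bar x)_v\one .
\end{equation}
Here $E^v$ is symmetric, $\|E^v\|=O(1)$, and $E^v\one=(\hat\lambda-1)(k^v-\one)$. Solving \eqref{eq:cell} by a Neumann series and averaging gives
\begin{equation}\label{eq:red}
\nu\bar x_v=(1+\gamma_v)(Q\bar x)_v .
\end{equation}
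For $v\notin W$ we have $E^v\one=0$, so $\gamma_v=0$. For $v\in W$,
\[
\gamma_v=\frac{c\,\xi_v}{\Delta}+\frac{c^2\chi_v}{\Delta^2}+O(m^{-3}),\qquad c=\frac{1-\hat\lambda}{\nu}=1+O(1/m),
\]
where $\xi_v$ and $\chi_v$ are the cell averages of $k^v_i-1$ and $(k^v_i-1)^2$. These error bounds hold for every outcome, and $c$ does not depend on $v$.

The pairs $(\xi_v,\chi_v)$, $v\in W$, are independent, with entries bounded by $1$. They satisfy $\E\xi_v=0$, $\E\xi_v^2=1/m$ and $\E\chi_v=1/2$. In particular, $\sum_{v\in W}g_v\xi_v=O_P(s\sqrt{|W|/m})=o_P(s|W|/m)$. It follows that
\begin{equation}\label{eq:gamma}
\|\gamma\|_\infty=O(1/m),\qquad\|\gamma\|^2=O_P(|W|m^{-3}),\qquad\langle g,\gamma\rangle\ge\big(\tfrac12-o_P(1)\big)\frac{s|W|}{\Delta^2}.
\end{equation}

{\em The value at $o$.} Write $\bar x=\alpha\zeta+y$ with $y\perp\zeta$, and let $\odot$ denote the entrywise product. Since $\zeta=1$ on $W$, equation \eqref{eq:red} becomes
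\begin{equation}\label{eq:y}
(\tfrac12\Id-Q)y=\tfrac\alpha2\gamma+\gamma\odot Qy-(\nu-\tfrac12)(\alpha\zeta+y).
\end{equation}
Applying $G$ gives $\|y\|\le2|\alpha|\|\gamma\|+O(1/m)\|y\|$, so $\|y\|\le3|\alpha|\|\gamma\|$. If $\alpha=0$, then $\bar x=0$, and $x=0$ by \eqref{eq:cell}. So $\alpha\ne0$, and we rescale $x$ to have $\alpha=1$.

Now $\|y\|=O(N^{1/4})$. Taking the inner product of \eqref{eq:y} with $\zeta$ gives $|\nu-\frac12|=O(|W|/N)=O(N^{-1/2})$. Taking the inner product with $g$ gives
\[
y_o=\tfrac12\langle g,\gamma\rangle+\langle g,\gamma\odot Qy\rangle-(\nu-\tfrac12)\langle g,y\rangle
\ \ge\ \tfrac12\langle g,\gamma\rangle-6s\|\gamma\|^2-O(N^{-1/4}).
\]
By \eqref{eq:gamma}, and since $s|W|/m^2\to\infty$, we get $\bar x_o=y_o-1\to+\infty$ in probability.

Since $\|y\|^2=o(N)$, there are cells $u,v$ with $\zeta_u=-1$, $\zeta_v=1$ and $|y_u|,|y_v|\le1/2$. With probability tending to one, $\bar x_u<\bar x_v<\bar x_o$. Here $u$ and $o$ belong to one cluster and $v$ belongs to the other. An optimal $2$-means partition of points on a line separates them by a threshold. If it were the true partition, the same threshold would separate the cell averages of the two clusters. The order just found makes this impossible, so $\err>0$. \qed

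\end{document}
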